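\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\ML}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\MD}{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A short proof of localization for CMV matrices]{A short proof of localization for CMV matrices with i.i.d.\ coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Anderson localization (AL) and dynamical localization in expectation (EDL) for extended CMV matrices whose Verblunsky coefficients are i.i.d., with any non-degenerate law compactly supported in the unit disk. Both hold on every compact arc that avoids a set of at most three points. Furstenberg's theorem is the only result on random matrices or random operators that we quote.
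\end{abstract}
\maketitle

\section{Introduction}
\label{sec: intro}

This paper gives a simpler proof of Zhu's localization theorems \cite{Zhu} for random CMV matrices (Theorems \ref{thm: AL} and \ref{thm: EDL} below). The coefficients are i.i.d., non-constant and confined to a compact subset of the unit disk, and their law may be singular. As in \cite{Zhu}, at most three points of the circle are excluded.

CMV matrices \cite{CMV} are the unitary counterparts of Jacobi matrices in the theory of orthogonal polynomials. We refer to \cite{Simon} for background, and to \cite[Sec.~12.6]{Simon} for localization when the coefficients have a density.

For singular laws, the methods come from the one-dimensional Anderson model. Carmona, Klein and Martinelli \cite{CKM} treated that model by multi-scale analysis. Single-scale proofs followed in \cite{BDF,GK,JZ}, and EDL was obtained in \cite{GZ}. CMV matrices are considered in \cite{BDF} and in \cite{Zhu}, which adapts \cite{JZ,GZ} and corrects some formulas used in \cite{BDF}. The proof in \cite{Zhu} estimates finite-volume Green's functions. It relies on large deviation theorems for determinants with several boundary conditions, a uniform Craig--Simon bound, and a separation estimate for the spectra of two boxes.

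The simplest argument we know for any such model is that of Macera and Sodin \cite{MS}, together with Macera's derivation of EDL \cite[Sec.~2]{Macera}. It is written for self-adjoint operators. It too works with Green's functions, and it needs a large deviation theorem, a Wegner-type estimate, and a singular integral formula for the eigenfunction correlator. The recent extension of EDL to unbounded and Markov potentials in \cite{PS} also uses large deviations and finite-volume estimates.

Our proof needs none of these tools. The new step is to call a site regular if \emph{every} solution grows exponentially from it in at least one of the two directions. No boundary condition enters this definition. An inequality for $2\times2$ matrices (Lemma \ref{lemma: 2x2}) shows that only two solutions have to be tested, and that each is determined on one side of the site and tested on the other, independent side. So it suffices to know that a \emph{fixed} vector is very likely to grow at \emph{some} exponential rate. We never have to match this lower bound with an upper bound, or to estimate the distance to a spectrum.

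The other ingredients are adapted from earlier work, and we include their proofs. The two-site form of the key statement goes back to \cite{vDK}. We pass from one spectral parameter to all of them by the endpoint-counting argument of \cite[Sec.~2.3]{MS}. The deduction of EDL from a two-site statement follows the idea of \cite{GeK}; see also \cite{Chu,ESS,Macera}. The negative moment argument in Lemma \ref{lemma: growth} is classical, see \cite{CKM}. Lemma \ref{lemma: transfer} is a version of the transfer matrix formalism of \cite{GZi}, and the three-point exceptional set is known, see \cite[Sec.~12.6]{Simon} and \cite{BDF}. Most contracted directions of transfer matrices also play a central part in the dynamical proof of \cite{GK}.

The sections are arranged as follows:
\begin{itemize}
\item Section \ref{sec: model} defines the model and states the two theorems.
\item Section \ref{sec: implies} states the key estimate, Theorem \ref{thm: regular}, and deduces AL and EDL from it.
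\item Section \ref{sec: growth} defines the exceptional set and proves the growth estimate for a fixed vector.
\item Section \ref{sec: proof} proves Theorem \ref{thm: regular}.
\end{itemize}

\section{Model and main results}
\label{sec: model}

\subsection{CMV matrices}
Let $\DD$ be the open unit disk. Given Verblunsky coefficients $\alpha_k\in\DD$, $k\in\ZZ$, put $\rho_k=(1-|\alpha_k|^2)^{1/2}$ and
\[
\Theta_k=\begin{pmatrix}\overline{\alpha_k}&\rho_k\\ \rho_k&-\alpha_k\end{pmatrix},\qquad
\ML=\bigoplus_{k\text{ even}}\Theta_k,\qquad
\MM=\bigoplus_{k\text{ odd}}\Theta_k,
\]
where $\Theta_k$ acts on $\ell^2(\{k,k+1\})$. The \emph{extended CMV matrix} is $\ME=\ML\MM$. The matrices $\ML$, $\MM$, $\ME$ are unitary on $\ell^2(\ZZ)$. Being banded, they also act on arbitrary sequences.

\subsection{Random CMV matrices}
Throughout, $\mu$ is a Borel probability measure whose support is a compact subset of $\DD$ with at least two points. Let $\Omega=(\supp\mu)^{\ZZ}$ and $\PP=\mu^{\ZZ}$. For $\omega\in\Omega$, let $\ME_\omega$ be the extended CMV matrix with $\alpha_k=\omega_k$.

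\subsection{Main results}
Let $\MI\subset\partial\DD$ be a compact arc, possibly the whole circle. The eigenfunction correlator on $\MI$ is
\[
Q_\omega(x,y)=\sup_{|F|\le1}\bigl|\langle\delta_y,F(\ME_\omega)\chi_\MI(\ME_\omega)\delta_x\rangle\bigr|\le 1,
\]
where $F$ runs over Borel functions on $\partial\DD$. A countable dense subset of the unit ball of $C(\partial\DD)$ gives the same supremum, so $Q_\omega(x,y)$ is measurable in $\omega$.

\begin{definition}[AL]
AL holds on $\MI$ if, almost surely, the spectrum of $\ME_\omega$ in $\MI$ is pure point and every eigenfunction with eigenvalue in $\MI$ decays exponentially.
\end{definition}

\begin{definition}[EDL]
EDL holds on $\MI$ if there are $C,c>0$ such that
\begin{equation}\label{eq: EDL}
\EE\, Q_\omega(x,y)\le Ce^{-c|x-y|}\qquad\text{for all }x,y\in\ZZ.
\end{equation}
\end{definition}

\begin{thm}[AL]\label{thm: AL}
For $\mu$ as above, there is a set $\MD\subset\partial\DD$ with $\#\MD\le3$ such that AL holds on every compact arc $\MI\subset\partial\DD\setminus\MD$.
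\end{thm}

\begin{thm}[EDL]\label{thm: EDL}
For the same $\mu$ and $\MD$, EDL holds on every compact arc $\MI\subset\partial\DD\setminus\MD$.
\end{thm}

\begin{remark}
Taking $F(z)=z^t$, with any fixed branch of the argument, \eqref{eq: EDL} gives
\[
\EE\sup_{t\in\RR}\bigl|\langle\delta_y,\ME_\omega^t\chi_\MI(\ME_\omega)\delta_x\rangle\bigr|\le Ce^{-c|x-y|}.
\]
The definition in \cite{Zhu} has the supremum outside the expectation, and writes the propagator as $e^{-it\ME_\omega}$. We read that symbol as the unitary evolution $\ME_\omega^t$, since $e^{-itz}$ is unbounded in $t$ for non-real $z$.
\end{remark}

\section{Theorem \ref{thm: regular} implies AL and EDL}
\label{sec: implies}
After two deterministic lemmas, we state Theorem \ref{thm: regular} and use it to prove Theorems \ref{thm: AL} and \ref{thm: EDL}.

\subsection{Transfer matrices}
For $z\in\partial\DD$ and $\alpha\in\DD$, the Szeg\H{o} matrix is
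\[
S_z(\alpha)=\frac1{\sqrt{1-|\alpha|^2}}\begin{pmatrix}z&-\overline\alpha\\-\alpha z&1\end{pmatrix}
=S_1(\alpha)\begin{pmatrix}z&0\\0&1\end{pmatrix}.
\]
The transfer matrices for $n$ steps to the right and to the left of $x\in\ZZ$ are
\[
T^+_{x,n}(z)=S_z(\alpha_{x+n-1})\cdots S_z(\alpha_x),\qquad
T^-_{x,n}(z)=S_z(\alpha_{x-n})^{-1}\cdots S_z(\alpha_{x-1})^{-1}.
\]
We measure the size of a sequence $\Psi:\ZZ\to\CC$ at the site $k$ by
\[
r_\Psi(k)=\bigl(|\Psi(k)|^2+|(\MM\Psi)(k)|^2\bigr)^{1/2}.
\]

\begin{lemma}\label{lemma: transfer}
Let $z\in\partial\DD$, and let $\Psi$ be any sequence with $\ME\Psi=z\Psi$. For each $x$ there is $u_x\in\CC^2$ such that $\|u_x\|=r_\Psi(x)$ and $\|T^\pm_{x,n}(z)u_x\|=r_\Psi(x\pm n)$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Put $\Phi=\MM\Psi$, so that $\ML\Phi=z\Psi$, and let
\[
u_k=\binom{\Psi(k)}{\Phi(k)}\quad(k\text{ even}),\qquad
u_k=\binom{\Phi(k)}{z\Psi(k)}\quad(k\text{ odd}).
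\]
Then $\|u_k\|=r_\Psi(k)$. Solving $\Theta_k\binom ab=\binom cd$ for $b$ and $d$ gives $\binom bd=S_1(\alpha_k)\binom ca$. Apply this to the blocks of $\ML\Phi=z\Psi$ and of $\MM\Psi=\Phi$. We get $u_{k+1}=S_z(\alpha_k)u_k$ for even $k$, and $u_{k+1}=z^{-1}S_z(\alpha_k)u_k$ for odd $k$. Since $|z|=1$, iteration proves the lemma.
\end{proof}

\subsection{Generalized eigenfunctions}
Let $\sigma_x$ be the spectral measure of $\ME$ and $\delta_x$.

\begin{lemma}\label{lemma: gef}
Fix $x\in\ZZ$. For $\sigma_x$-a.e.\ $z$ there is a sequence $\Psi_z$ with $\ME\Psi_z=z\Psi_z$ and $\Psi_z(x)=1$, such that for all $k\in\ZZ$ and all bounded Borel $F$,
\begin{equation}\label{eq: gef}
(F(\ME)\delta_x)(k)=\int F(z)\Psi_z(k)\,d\sigma_x(z),\qquad
\int r_{\Psi_z}(k)^2\,d\sigma_x(z)\le2.
\end{equation}
\end{lemma}

\begin{proof}
Since $\|F(\ME)\delta_x\|=\|F\|_{L^2(\sigma_x)}$, the functional $F\mapsto(F(\ME)\delta_x)(k)$ has norm at most $1$ on $L^2(\sigma_x)$. It is therefore given by integration against a function $z\mapsto\Psi_z(k)$ of norm at most $1$, which equals $1$ if $k=x$. Taking finite linear combinations, we see that $(\MM\Psi_z)(k)$ represents $F\mapsto(\MM F(\ME)\delta_x)(k)$. This functional also has norm at most $1$, which proves \eqref{eq: gef}. Likewise, $(\ME\Psi_z)(k)$ and $z\Psi_z(k)$ both represent $F\mapsto(\ME F(\ME)\delta_x)(k)$, so they agree almost everywhere.
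\end{proof}

\subsection{Regularity, key statement}

\begin{definition}[Regularity]\label{def: regular}
Let $\lambda>0$, $n\ge1$, $\omega\in\Omega$ and $z\in\partial\DD$. A site $x$ is \emph{$(\lambda,n,\omega,z)$-regular} if
\[
\|T^+_{x,n}(z)v\|^2+\|T^-_{x,n}(z)v\|^2>e^{2\lambda n}\qquad\text{for every unit vector }v\in\CC^2,
\]
and \emph{$(\lambda,n,\omega,z)$-singular} if not.
\end{definition}

\begin{thm}\label{thm: regular}
There is a set $\MD\subset\partial\DD$ with $\#\MD\le3$ and the following property. For every compact arc $\MI\subset\partial\DD\setminus\MD$ there are $\lambda,\eta,C>0$ such that, whenever $n\ge1$ and $|x-y|\ge2n$,
\[
\PP\bigl\{\omega:\ \exists z\in\MI\text{ such that }x\text{ and }y\text{ are both }(\lambda,n,\omega,z)\text{-singular}\bigr\}\le Ce^{-\eta n}.
\]
\end{thm}

\subsection{Proof of AL and EDL}
Take $\MD,\MI,\lambda,\eta,C$ as in Theorem \ref{thm: regular}. For $|x-y|\ge2$, put $n=\lfloor|x-y|/2\rfloor$, and let $\Omega_{x,y}$ be the complement of the event in that theorem.

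Let $\omega\in\Omega_{x,y}$, $z\in\MI$ and $\ME_\omega\Psi=z\Psi$. Some $k\in\{x,y\}$ is regular, and for this $k$ Lemma \ref{lemma: transfer} gives $r_\Psi(k)\le e^{-\lambda n}(r_\Psi(k+n)+r_\Psi(k-n))$. In either case,
\begin{equation}\label{eq: product}
|\Psi(x)\Psi(y)|\le e^{-\lambda n}\sum_{\pm}\bigl(r_\Psi(x\pm n)\,r_\Psi(y)+r_\Psi(x)\,r_\Psi(y\pm n)\bigr).
\end{equation}
Apply this to the solutions $\Psi_z$ of Lemma \ref{lemma: gef} and integrate over $\MI$. By \eqref{eq: gef} and the Cauchy--Schwarz inequality, each of the four products has integral at most $2$. Hence
\begin{equation}\label{eq: Q}
Q_\omega(x,y)=\int_\MI|\Psi_z(y)|\,d\sigma_x(z)\le8e^{-\lambda n}\qquad\text{for }\omega\in\Omega_{x,y}.
\end{equation}
The equality here follows from \eqref{eq: gef} and holds for all $\omega,x,y$.

\begin{proof}[Proof of Theorem \ref{thm: AL} (AL)]
By the Borel--Cantelli lemma, a.e.\ $\omega$ has the property that, for every $x$, it lies in $\Omega_{x,y}$ for all but finitely many $y$. Fix such an $\omega$.

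For each $x$, \eqref{eq: Q} gives $\int_\MI\sum_y|\Psi_z(y)|\,d\sigma_x(z)<\infty$. So for $\sigma_x$-a.e.\ $z\in\MI$ the nonzero solution $\Psi_z$ lies in $\ell^1\subset\ell^2$, and $z$ is an eigenvalue. There are only countably many eigenvalues, so $\sigma_x$ is pure point on $\MI$. As $x$ is arbitrary, the spectrum in $\MI$ is pure point.

Now let $\Psi$ be any normalized eigenfunction with eigenvalue in $\MI$, and choose $x$ with $\Psi(x)\ne0$. Since $r_\Psi\le\sqrt2$, \eqref{eq: product} gives $|\Psi(y)|\le8|\Psi(x)|^{-1}e^{-\lambda\lfloor|x-y|/2\rfloor}$ for all large $|y|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: EDL} (EDL)]
We always have $Q_\omega\le1$. For $|x-y|\ge2$, \eqref{eq: Q} therefore gives $\EE\,Q_\omega(x,y)\le8e^{-\lambda n}+Ce^{-\eta n}$ with $n=\lfloor|x-y|/2\rfloor$.
\end{proof}

\section{Uniform growth estimates}
\label{sec: growth}
In this section the spectral parameter and the initial vector are deterministic. We use Furstenberg's theorem in the following form; see \cite[Theorems 8.5 and 8.6]{Fur} or \cite[Part A, Chapter II]{BL}.

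\begin{prop}[Furstenberg's Theorem]\label{prop: F}
Let $g_1,g_2,\dots$ be i.i.d.\ with a compactly supported law on $SL(2,\RR)$. Suppose that the group generated by the support is unbounded and preserves no nonempty finite set of lines through the origin. Then there is $\gamma>0$ such that, for each $v\in\RR^2\setminus\{0\}$, almost surely
\[
\lim_{n\to\infty}\tfrac1n\log\|g_n\cdots g_1v\|=\lim_{n\to\infty}\tfrac1n\log\|g_n\cdots g_1\|=\gamma .
\]
\end{prop}

\subsection{Positivity of the Lyapunov exponent}

\begin{lemma}\label{lemma: positive}
There is a set $\MD\subset\partial\DD$ with $\#\MD\le3$ such that, for $z\in\partial\DD\setminus\MD$, every unit vector $v\in\CC^2$ and either sign,
\[
\lim_{n\to\infty}\tfrac1n\,\EE\log\|T^\pm_{0,n}(z)v\|>0.
\]
\end{lemma}

\begin{proof}
Write $z=e^{2it}$, and let $R_t$ be the rotation of $\RR^2$ by the angle $t$. The unitary matrix $U=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\-i&i\end{smallmatrix}\right)$ satisfies
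\[
US_z(\alpha)U^*=e^{it}P_\alpha R_t,\qquad
P_\alpha=\frac1{\sqrt{1-|\alpha|^2}}\begin{pmatrix}1-\operatorname{Re}\alpha&\operatorname{Im}\alpha\\ \operatorname{Im}\alpha&1+\operatorname{Re}\alpha\end{pmatrix}.
\]
The matrices $P_\alpha\in SL(2,\RR)$ are positive definite and pairwise distinct. Let $G_t$ be the group generated by $\{P_\alpha R_t:\alpha\in\supp\mu\}$. Define $\MD$ as the set of $z=e^{2it}$ for which $G_t$ preserves a nonempty finite set of lines.

Fix $\alpha\ne\beta$ in $\supp\mu$. Every $G_t$ contains
\[
h=(P_\alpha R_t)(P_\beta R_t)^{-1}=P_\alpha P_\beta^{-1},
\]
which does not depend on $t$. It is similar to $P_\beta^{-1/2}P_\alpha P_\beta^{-1/2}$, a positive definite matrix of determinant $1$ other than the identity. So $h$ has eigenvalues $\kappa>1$ and $\kappa^{-1}$, with eigenlines $\ell_1,\ell_2$. Thus $G_t$ is unbounded. Every other line has an infinite orbit under $h$, so a finite $G_t$-invariant set of lines is contained in $\{\ell_1,\ell_2\}$. Hence $z\in\MD$ forces one of
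\[
P_\alpha R_t\ell_1=\ell_1,\qquad P_\alpha R_t\ell_1=\ell_2,\qquad P_\alpha R_t\ell_2=\ell_2 .
\]
Each equation determines $t$ modulo $\pi$, and so determines $z$. Therefore $\#\MD\le3$.

For $z\notin\MD$, Proposition \ref{prop: F} applies to the matrices $P_{\alpha_k}R_t$. It also applies to their inverses, which generate the same group. Its conclusion extends to complex vectors $w$, because $\|gw\|^2=\|g\operatorname{Re}w\|^2+\|g\operatorname{Im}w\|^2$ for real $g$. Take $w=Uv$ and use bounded convergence.
\end{proof}

For the rest of the paper, $\MI\subset\partial\DD\setminus\MD$ is a fixed compact arc.

\subsection{Growth of a fixed vector}

\begin{lemma}\label{lemma: growth}
There are $\lambda,\eta_0,C_0>0$ such that, for all $z\in\MI$, unit vectors $v\in\CC^2$, $x\in\ZZ$, $n\ge1$ and either sign,
\[
\PP\bigl\{\|T^\pm_{x,n}(z)v\|\le2e^{\lambda n}\bigr\}\le C_0e^{-\eta_0n}.
\]
\end{lemma}

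\begin{proof}
We may take $x=0$ and treat each sign separately. Write $T_n=T^\pm_{0,n}(z)$ and $T_0=\mathrm{Id}$. In both cases $T_n=g_n\cdots g_1$ with i.i.d.\ factors.

By Lemma \ref{lemma: positive}, each pair $(z,v)$ has an $N\ge1$ with $\EE\log\|T_Nv\|>1$. For fixed $N$ this condition is open in $(z,v)$. By compactness there is $L$ such that we can always choose $N=N(z,v)\le L$. Let $K\ge1$ bound $\bigl|\log\|T_mv\|\bigr|$ for all $m\le L$ and all $\omega,z,v$, and put $s=1/(2K^2)$. Since $e^{-\xi}\le1-\xi+\xi^2$ for $|\xi|\le1$,
\[
\EE\|T_Nv\|^{-s}\le1-s+s^2K^2=1-s/2\le e^{-s/2}\qquad\text{for }N=N(z,v).
\]
Let $a_n=\sup\EE\|T_nv\|^{-s}$, the supremum being over $z\in\MI$ and unit $v$. For $n\ge L$, conditioning on the first $N$ factors gives $\EE\|T_nv\|^{-s}\le a_{n-N}\,\EE\|T_Nv\|^{-s}$. Hence
\[
a_n\le e^{-s/2}\max\{a_{n-1},\dots,a_{n-L}\}.
\]
For $n<L$ we have $a_n\le e^{sK}\le2$. By induction, $a_n\le2e^{-s\lfloor n/L\rfloor/2}$ for all $n$. By Markov's inequality the probability in the statement is at most $2^se^{s\lambda n}a_n$. The lemma follows with $\lambda=1/(4L)$ and $\eta_0=s/(4L)$.
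\end{proof}

\section{Proof of Theorem \ref{thm: regular}}
\label{sec: proof}
Take $\lambda,\eta_0,C_0$ from Lemma \ref{lemma: growth}, fix $n\ge1$, and define the random bad set
\[
B_x=\{z\in\partial\DD:\ x\text{ is }(\lambda,n,\omega,z)\text{-singular}\}.
\]
It depends only on $\alpha_{x-n},\dots,\alpha_{x+n-1}$. We first show that a given point of $\MI$ is unlikely to lie in $B_x$. We then show that $B_x$ has at most $4n$ boundary points. To decide whether two independent bad sets meet in $\MI$, it is enough to test their boundary points and one endpoint of $\MI$.

\subsection{A fixed spectral parameter}

\begin{lemma}\label{lemma: 2x2}
Let $A_+,A_-$ be complex $2\times2$ matrices, and let $w_\pm$ be a unit eigenvector of $A_\pm^*A_\pm$ for its smallest eigenvalue. Then for every unit vector $v$,
\[
\min\{\|A_+w_-\|,\|A_-w_+\|\}\le\|A_+v\|+\|A_-v\|.
\]
\end{lemma}

\begin{proof}
By symmetry assume $\|A_-\|\le\|A_+\|$, and put $\tau=(1-|\langle v,w_+\rangle|^2)^{1/2}$. The component of $v$ orthogonal to $w_+$ has length $\tau$ and lies in the top eigenspace of $A_+^*A_+$. So $\|A_+v\|\ge\tau\|A_+\|$. The component of $w_+$ orthogonal to $v$ also has length $\tau$, so
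\[
\|A_-w_+\|\le\|A_-v\|+\tau\|A_-\|\le\|A_-v\|+\|A_+v\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma: fixed}
For all $z\in\MI$ and $x\in\ZZ$, we have $\PP\{z\in B_x\}\le2C_0e^{-\eta_0n}$.
\end{lemma}

\begin{proof}
Let $A_\pm=T^\pm_{x,n}(z)$, and choose $w_\pm$ in Lemma \ref{lemma: 2x2} as a Borel function of $A_\pm$. If $z\in B_x$, some unit vector $v$ has $\|A_\pm v\|\le e^{\lambda n}$ for both signs. Then
\[
\|A_+w_-\|\le2e^{\lambda n}\qquad\text{or}\qquad\|A_-w_+\|\le2e^{\lambda n}.
\]
The matrices $A_+$ and $A_-$ involve disjoint sets of coefficients. So $w_-$ is independent of $A_+$, and $w_+$ is independent of $A_-$. After conditioning on the vector, Lemma \ref{lemma: growth} bounds the probability of each alternative by $C_0e^{-\eta_0n}$.
\end{proof}

\subsection{The boundary of the bad set}
For $z\in\partial\DD$, put
\[
H_x(z)=\sum_\pm T^\pm_{x,n}(z)^*\,T^\pm_{x,n}(z),\qquad
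p_x(z)=\det\bigl(H_x(z)-e^{2\lambda n}\,\mathrm{Id}\bigr).
\]
Let $Z_x$ be the set of zeros of $p_x$ on $\partial\DD$ if $p_x\not\equiv0$, and let $Z_x=\emptyset$ otherwise. Like $B_x$, it depends only on $\alpha_{x-n},\dots,\alpha_{x+n-1}$.

\begin{lemma}\label{lemma: boundary}
The set $B_x$ is closed, its boundary in $\partial\DD$ is contained in $Z_x$, and $\#Z_x\le4n$.
\end{lemma}

\begin{proof}
By Definition \ref{def: regular}, $z\in B_x$ exactly when the smallest eigenvalue of $H_x(z)$ is at most $e^{2\lambda n}$. This eigenvalue is continuous in $z$. So $B_x$ is closed and $p_x$ vanishes on its boundary. If $p_x\equiv0$, then $B_x=\partial\DD$ and the boundary is empty.

The entries of $T^\pm_{x,n}(z)$ are polynomials of degree at most $n$ in $z^{\pm1}$. Since $\overline z=z^{-1}$, the entries of $H_x(z)$ are linear combinations of $z^{-n},\dots,z^n$. Thus $z^{2n}p_x(z)$ is a polynomial of degree at most $4n$.
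\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: regular}]
We must bound the probability that the compact set $\MI\cap B_x\cap B_y$ is nonempty. Traverse $\MI$ counterclockwise from its initial point $z_0$, chosen arbitrarily if $\MI=\partial\DD$. The first point of $B_x\cap B_y$ that we meet either is $z_0$ or fails to be interior to one of $B_x$, $B_y$. By Lemma \ref{lemma: boundary}, one of the events
\[
\{z_0\in B_x\},\qquad\{\MI\cap Z_x\cap B_y\ne\emptyset\},\qquad\{\MI\cap Z_y\cap B_x\ne\emptyset\}
\]
then occurs. These events, and the one in the theorem, are Borel: each is the projection of a compact subset of $\Omega\times\MI$, possibly intersected with the open set $\{p_x\not\equiv0\}$ or $\{p_y\not\equiv0\}$.

Since $|x-y|\ge2n$, the set $B_y$ does not involve $\alpha_{x-n},\dots,\alpha_{x+n-1}$. Condition on these coefficients. Then $\MI\cap Z_x$ is a fixed set of at most $4n$ points, and Lemma \ref{lemma: fixed} bounds the probability of the second event by $4n\cdot2C_0e^{-\eta_0n}$. The third event is symmetric, and Lemma \ref{lemma: fixed} applies directly to the first. Altogether,
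\[
\PP\{\MI\cap B_x\cap B_y\ne\emptyset\}\le2(8n+1)C_0e^{-\eta_0n}.
\]
This proves the theorem with $\eta=\eta_0/2$.
\end{proof}

\end{document}
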